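# Sharp Measurement Threshold and Absence of Spurious Stationary Points for Low Rank Matrix Recovery via $L_{*-F}$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider recovering a rank-$r$ matrix $X^o$ from $l$ Gaussian linear measurements by minimizing the difference of the nuclear and Frobenius norms ($L_{*-F}$). We ask whether this nonconvex model can use fewer measurements than the nuclear norm and still have no spurious stationary point. We show that it can, and we locate the threshold. For every rank above an absolute constant there is an explicit number $l^\star$ such that, outside a window of width $O(\sqrt{l^\star})$, only two situations occur with high probability. Below $l^\star$ the matrix $X^o$ is not even stationary. Above $l^\star$ it is the only stationary point, and the DC algorithm reaches it in finitely many steps. For $n\times n$ matrices of any fixed rank, the sharp threshold for $X^o$ to be the unique global minimizer is
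$$\bigl(6r+4-8\|X^o\|_*/\|X^o\|_F+o(1)\bigr)n,$$
compared with $6rn$ for the nuclear norm. For $r\ge36$ the same threshold excludes all other stationary points. We also obtain error estimates for the noisy and regularized models.

## I. Introduction

Low rank matrix recovery seeks a matrix $X^o\in\mathbb R^{m\times n}$ of rank $r$ from
$$b=\mathcal A(X^o)+e,\qquad \|e\|_2\le\epsilon, \tag{1}$$
where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ is linear. The standard convex method minimizes the nuclear norm [1]. Li and Zhang [2] study the nonconvex surrogate $f(X):=\|X\|_*-\|X\|_F$ through the noise-free model
$$\min_X f(X)\quad\text{s.t.}\quad\mathcal A(X)=b, \tag{2}$$
the noisy model
$$\min_X f(X)\quad\text{s.t.}\quad\|\mathcal A(X)-b\|_2\le\epsilon, \tag{3}$$
and the regularized model
$$\min_X f(X)+\frac1{2\lambda}\|\mathcal A(X)-b\|_2^2. \tag{4}$$
Write $\hat X:=X/\|X\|_F$, with $\hat0:=0$. The usual solver for (2) is the DC algorithm (DCA) [3],
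$$X_{k+1}\in\arg\min\{\|Y\|_*-\langle\hat X_k,Y\rangle:\ \mathcal A(Y)=b\}. \tag{5}$$
In general it can stop at any point of the following kind.

**Definition 1.** A matrix $X$ is a *stationary point* of (2), (3) or (4) if it solves the convex problem obtained by replacing $f(Y)$ with $\|Y\|_*-\langle\hat X,Y\rangle$.

This convex function majorizes $f$ and agrees with it at $X$, so every local minimizer is stationary.

Subtracting the Frobenius norm is meant to save measurements, but it sacrifices convexity. How many measurements does it save, and does the saving survive if we can only compute a stationary point?

We answer this for Gaussian measurements. Throughout, $X^o$ is fixed, $1\le r<n\le m$, and the matrix of $\mathcal A$ has independent $N(0,1)$ entries. The answer depends on the singular values of $X^o$ only through
$$\rho:=\|X^o\|_*/\|X^o\|_F\in[1,\sqrt r].$$

**Definition 2.** Let $G_\perp$ be an $(m-r)\times(n-r)$ standard Gaussian matrix. Define $l^\star:=\min_{\tau\ge0}J(\tau)$, where
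$$J(\tau):=r(m+n-r)+\tau^2(r+1-2\rho)+\mathbb E\sum_j(\sigma_j(G_\perp)-\tau)_+^2. \tag{6}$$
Define also $\bar\rho:=\min\{\rho,r/6\}$ and
$$N(\varrho):=r(m+n)+(\sqrt m+\sqrt n)^2(r+1-2\varrho). \tag{7}$$

For fixed rank we shall see that $l^\star=N(\rho)+o(m)$, while the nuclear norm threshold is $N(1/2)+o(m)$. For square matrices with equal nonzero singular values, the leading terms are as follows.

| Rank | Degrees of freedom | $L_{*-F}$ threshold | Nuclear norm threshold |
|---|---|---|---|
| 2 | $4n$ | $(16-8\sqrt2)n\approx4.69n$ | $12n$ |
| 4 | $8n$ | $12n$ | $24n$ |
| 36 | $72n$ | $172n$ | $216n$ |

### A. Relation to Existing Work

The function $f$ is the matrix form of the $\ell_1-\ell_2$ penalty [4]. Recovery guarantees based on the restricted isometry property (RIP) were given by Ma, Lou and Huang [5], Cai [6], and Li and Zhang [2]. The condition in [2] is
$$\delta_{4r}<\frac{\sqrt{2r}-1}{\sqrt{2r}-1+\sqrt2(\sqrt{2r}+1)}.$$
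The nuclear norm already succeeds when $\delta_{4r}<\sqrt3/2$ [7], so this guarantee shows no advantage for $f$. It also concerns only global minimizers.

For convex penalties, the Gaussian threshold is the statistical dimension of a descent cone [8]–[11]. That theory covers a norm minus a fixed linear term [12], and the ratio $\rho$ also appears in the convex threshold for phase-only sensing [13]. Applied to the linearization of $f$ at $X^o$, the convex theory gives our lower bound, but it says nothing about distant feasible points. Such points can matter: for the log-sum penalty, the statistical physics analysis in [14] finds different local and algorithmic thresholds.

Factorized models have no spurious local minima under RIP conditions [15], [16], but those results do not locate a sharp Gaussian sample size. Message passing empirically comes close to the number of degrees of freedom [17]. Our results concern the models (2)–(4), and we do not claim that these are optimal among all algorithms.

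Our contributions are as follows.

- For all dimensions and all ranks above an absolute constant, $X^o$ becomes the only stationary point at the same threshold $l^\star$ at which it becomes stationary (Theorems 5 and 12). The proof shows that the curvature of the nuclear norm outweighs the concavity of $-\|\cdot\|_F$. The polyhedral $\ell_1$ norm has no such curvature.
- For every fixed rank we determine the sharp threshold for global recovery. Spurious stationary points disappear at this threshold if $r\ge36$, and strictly below the nuclear norm threshold if $r\ge4$ (Corollary 13).
- We bound the number of DCA steps (Theorem 15). We also bound the error of (4) without the term proportional to $\|X^o\|_*$ that appears in [2] (Theorem 16).

### B. Notation

We write $\|\cdot\|$ for the spectral norm and $a_+=\max\{a,0\}$. The compact SVD of $X^o$ is $U\operatorname{diag}(\sigma)V^\top$, with $\sigma_1\ge\dots\ge\sigma_r>0$. Put
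$$S:=\|X^o\|_F,\qquad L:=\|X^o\|_*,\qquad W:=X^o/S,\qquad w:=\sigma/S.$$
Scalar functions act on vectors entrywise. Set $\partial f(X):=\partial\|X\|_*-\hat X$. Thus
$$\partial f(X^o)=\{UV^\top-W+\Gamma_\perp:\ U^\top\Gamma_\perp=0,\ \Gamma_\perp V=0,\ \|\Gamma_\perp\|\le1\}.$$
Let $q:=\|UV^\top-W\|_F=\sqrt{r+1-2\rho}\ge\sqrt r-1$.

The letter $G$ denotes an $m\times n$ standard Gaussian matrix, and $D_\tau:=\operatorname{dist}(G,\tau\partial f(X^o))$. The formula for $\partial f(X^o)$ gives $J(\tau)=\mathbb ED_\tau^2$.

We use standard Gaussian facts [18]. A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Moreover, $\mathbb E\|G\|\le\sqrt m+\sqrt n$ and $\mathbb E\sigma_n(G)\ge\sqrt m-\sqrt n$.

## II. Main Results on Constrained Minimization

We first reduce recovery to an inequality for a single Gaussian matrix and prove the lower bound. We then establish that inequality in two regimes and derive the recovery theorems. Whenever (2) is considered, $e=0$.

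### A. Links Between Stationary Points and a Gaussian Inequality

Define
$$g(X):=f(X)-f(X^o),\qquad h(X):=f(X)-L+\langle\hat X,X^o\rangle_+.$$
Clearly $h\le g$. Global minimizers of (2) and (3) satisfy $g\le0$, and $h$ plays the same role for stationary points.

**Lemma 3.** For every $X$ and every $Q\in\partial f(X)$, we have $\langle Q,X-X^o\rangle\ge h(X)$. In particular, $h\le0$ at every stationary point of (2) or (3).

*Proof.* Write $Q=\Gamma-\hat X$ with $\Gamma\in\partial\|X\|_*$. Then $\langle Q,X\rangle=f(X)$ and $\langle Q,X^o\rangle\le L-\langle\hat X,X^o\rangle$.

Subtracting $\hat X$ replaces the unit singular values of $\Gamma$ on the singular spaces of $X$ by $1-\sigma_i(X)/\|X\|_F\in[0,1]$. Hence $\|Q\|\le1$, and so $\langle Q,X^o\rangle\le L$ as well. This proves the inequality. At a stationary point, some $Q\in\partial f(X)$ satisfies $\langle Q,X^o-X\rangle\ge0$, because $X^o$ is feasible. ∎

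We use Gordon's comparison theorem [19] in the form of [20, Theorem II.1(i)]. Let $x$ and $y$ range over compact subsets of unit spheres, let $\psi$ be continuous, and let $A,\xi,\xi'$ be independent and standard Gaussian. Then, for every $c\in\mathbb R$,
$$\mathbb P\Bigl(\min_x\max_y\,[y^\top Ax+\psi(x)]<c\Bigr)\le2\,\mathbb P\Bigl(\min_x\max_y\,[\xi^\top y+\xi'^\top x+\psi(x)]\le c\Bigr). \tag{8}$$
No convexity is required.

**Lemma 4.** Let $\phi\in\{g,h\}$ and $\tau,\omega,t>0$. Suppose that, with probability at least $1/2$,
$$\langle G,X-X^o\rangle-\tau\phi(X)\le\omega\|X-X^o\|_F\quad\text{for all }X. \tag{9}$$
Put $\kappa:=\sqrt l-\omega-2-t$. Then, with probability at least $1-2e^{-t^2/4}$,
$$\|\mathcal A(X-X^o)\|_2+\tau\phi(X)\ge\kappa\|X-X^o\|_F\quad\text{for all }X. \tag{10}$$

*Proof.* For a finite set $\mathcal X$ not containing $X^o$, let
$$\Phi(G):=\max_{X\in\mathcal X}\frac{\langle G,X-X^o\rangle-\tau\phi(X)}{\|X-X^o\|_F}.$$
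This function is 1-Lipschitz and has a median at most $\omega$, so $\mathbb E\Phi\le\omega+1$.

Apply (8) with $y$ on the unit sphere of $\mathbb R^l$, with $x=(X-X^o)/\|X-X^o\|_F$, and with offset $\tau\phi(X)/\|X-X^o\|_F$. If several $X$ give the same $x$, keep the smallest offset. It follows that (10) fails on $\mathcal X$ with probability at most $2\,\mathbb P(\|\xi\|_2-\Phi(G)\le\kappa)$.

The variable $\|\xi\|_2-\Phi(G)$ is $\sqrt2$-Lipschitz and has mean at least $\kappa+t$. So the failure probability is at most $2e^{-t^2/4}$. Finally, let $\mathcal X$ increase to a countable dense set containing $0$, and use the continuity of $\phi$ away from $0$. ∎

The lower bound combines the polarity argument described in [10, Remark 2.9] with the idea of [11, Proposition 1]. We give the proof because the latter is stated for norms.

**Theorem 5.** Let $r\ge2$ and $t>0$. If $\sqrt l\le\sqrt{l^\star}-9-t$, then with probability at least $1-2e^{-t^2/4}$ the matrix $X^o$ is not a stationary point of (2).

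*Proof.* Let $C:=\bigcup_{\tau\ge0}\tau\partial f(X^o)$, a closed convex cone. Put $D:=\operatorname{dist}(G,C)$ and $Q_0:=UV^\top-W$. The projection $\Pi_CG$ lies in $\tau_G\partial f(X^o)$, where $\tau_G=\langle\Pi_CG,Q_0\rangle/q^2$ is $(1/q)$-Lipschitz in $G$.

Set $\bar\tau:=\mathbb E\tau_G+2/q$. By Chebyshev's inequality, each of the events
$$0\le\bar\tau-\tau_G\le4/q,\qquad D\le\mathbb ED+2,\qquad D_{\bar\tau}\ge\sqrt{J(\bar\tau)}-3$$
has probability at least $3/4$, so they intersect. On the first event, $\Pi_CG+(\bar\tau-\tau_G)Q_0\in\bar\tau\partial f(X^o)$, whence $D_{\bar\tau}\le D+4$. Therefore $\mathbb ED\ge\sqrt{l^\star}-9$.

If $X^o$ is stationary, the range of $\mathcal A^*$ meets $\partial f(X^o)$, which does not contain $0$. Writing $C^\circ$ for the polar cone, we then have
$$\min_{\|x\|_2=1}\ \max_{Z\in C^\circ,\ \|Z\|_F=1}\langle\mathcal A^*x,Z\rangle\le0.$$
The maximum of $\langle G,Z\rangle$ over the same $Z$ equals $D$ whenever $D>0$. Hence (8), with $c\downarrow0$, bounds the probability of stationarity by $2\,\mathbb P(D\le\|\xi\|_2)$, where $\xi\in\mathbb R^l$. Since $\mathbb E(D-\|\xi\|_2)\ge t$, concentration completes the proof. ∎

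### B. The Gaussian Inequality for Large Rank

The convex theory would prove (9) with one subgradient of the nuclear norm at $X^o$. We rotate that subgradient by an amount depending on $\|X-X^o\|_F$. The resulting gain exceeds the loss from $-\|\cdot\|_F$ by a factor of order $\sqrt r$, at every distance from $X^o$.

**Lemma 6.** There is an absolute constant $r_0$ such that, for $r\ge r_0$, the following holds. The minimizer $\tau$ of $J$ satisfies $0<\tau\le3\sqrt m$, and (9) holds with probability at least $1/2$ for this $\tau$, for $\phi=h$, and for $\omega=\sqrt{l^\star}+2$.

*Proof.* Since $J'(0)<0$, we have $\tau>0$. The last term of (6), evaluated at $2\sqrt m$, is at most $2n$. Comparing $J(\tau)$ with $J(2\sqrt m)$ and using $1\le q^2\le r$ gives
$$\tau\le3\sqrt m,\qquad rm\le l^\star\le7rm.$$

Choose coordinates in which $U$ and $V$ consist of the first $r$ coordinate vectors. Let $\Gamma_0=UV^\top+\Gamma_\perp$ attain $D_\tau=\|G+\tau W-\tau\Gamma_0\|_F$. The matrix $\Gamma_\perp$ depends only on the lower right block of $G$. Let $k=\lfloor r/2\rfloor$, let $\Pi$ be the projection of $\mathbb R^m$ that annihilates the first $k$ coordinates, and define the skew-symmetric matrix
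$$K:=\tfrac12\Pi(G\Gamma_0^\top-\Gamma_0G^\top)\Pi.$$

Consider the index set $I=\{(i,j):k<j\le r,\ j<i\le m\}$, which has at least $rm/8$ elements. For $(i,j)\in I$,
$$2K_{ij}=G_{ij}-\sum_{c>j}(\Gamma_0)_{ic}G_{jc},$$
and the sum involves no entry of $G$ indexed by $I$. Conditioning on the other entries shows that $2\|K\|_F^2$ stochastically dominates a $\chi^2$ variable with $|I|$ degrees of freedom. Also $|D_\tau-\mathbb ED_\tau|\le2$ with probability at least $3/4$. So, if $r_0$ is large, with probability at least $1/2$ we have
$$\|K\|_F^2\ge\frac{rm}{32},\qquad\|G\|\le3\sqrt m,\qquad\frac{\sqrt{rm}}2\le D_\tau\le\sqrt{l^\star}+2\le3\sqrt{rm}.$$
We work on this event.

Fix $X\ne X^o$, and put $Z=X-X^o$, $R=\max\{S,\|Z\|_F\}$ and $\eta=\|Z\|_F/D_\tau$. Since $\|\hat X-W\|_F\le2\|Z\|_F/R$,
$$-h(X)\le L-\|X\|_*+\langle\hat X,Z\rangle\le L-\|X\|_*+\langle W,Z\rangle+2\|Z\|_F^2/R.$$
Let $\Gamma=O\Gamma_0$ with $O$ orthogonal. Because $\|\Gamma\|\le1$,
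$$\|X\|_*\ge\langle\Gamma,X\rangle=L+\langle\Gamma,Z\rangle+\langle\Gamma-\Gamma_0,X^o\rangle.$$
Because $\|\Gamma\|_F=\|\Gamma_0\|_F$, the inequality $a\le(a^2+D_\tau^2)/(2D_\tau)$ gives
$$\|G+\tau W-\tau\Gamma\|_F\le D_\tau-\frac{\tau}{D_\tau}\langle G+\tau W,\Gamma-\Gamma_0\rangle.$$
Put $Y:=(X^o+\eta\tau W+\eta G)\Gamma_0^\top$. The last three displays and the Cauchy–Schwarz inequality yield
$$\langle G,Z\rangle-\tau h(X)\le D_\tau\|Z\|_F+\tau\Bigl(\frac{2\|Z\|_F^2}R-\langle Y,O-I_m\rangle\Bigr). \tag{11}$$

Take $O=e^{sK}$. Since $X^o\Gamma_0^\top$ is symmetric, the derivative of $\langle Y,e^{sK}\rangle$ at $s=0$ is $\eta\|K\|_F^2$. The second derivative is $\langle\Pi Y\Pi,Ke^{sK}K\rangle$, which has absolute value at most $\|\Pi Y\Pi\|\,\|K\|_F^2$. Using $\sigma_{k+1}\le S\sqrt{2/r}$, we find
$$\|\Pi Y\Pi\|\le\sigma_{k+1}+\eta(\tau+\|G\|)\le\frac{\sqrt2S+12\|Z\|_F}{\sqrt r}\le\frac{14R}{\sqrt r}=:B.$$
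With $s=\eta/B$, Taylor's formula gives
$$\langle Y,O-I_m\rangle\ge\frac{\eta^2\|K\|_F^2}{2B}\ge\frac{\sqrt r}{8064}\cdot\frac{\|Z\|_F^2}R.$$
If $\sqrt{r_0}\ge16128$, the bracket in (11) is nonpositive, and (9) follows. ∎

### C. The Gaussian Inequality for Arbitrary Rank

The constant $r_0$ is large, and small ranks require an argument with exact leading constants. We start from block tridiagonalization, a device used for spiked random matrices in [21]. Put
$$\Delta_0:=2\sqrt r+3\sqrt{\log(12n)},\qquad\Delta:=9r+10\sqrt{r\log(12n)}.$$

**Lemma 7.** Let $\alpha=\sqrt m+\Delta_0$ and $\beta=\sqrt n+\Delta_0$. With probability at least $1/2$, we can write $G=G_0+H$, where $\|G_0\|_F\le2r$ and, for all unit vectors $x,y$,
$$x^\top Hy\le\alpha\|(I_m-UU^\top)x\|_2+\beta\|(I_n-VV^\top)y\|_2. \tag{12}$$

*Proof.* Start with $P_0=UU^\top$ and $R_0=VV^\top$. Given the projections up to index $j$, put $\bar P_j=I_m-\sum_{i\le j}P_i$, $\bar R_j=I_n-\sum_{i\le j}R_i$, and
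$$G_j=P_jGR_j,\qquad C_j=\bar P_jGR_j,\qquad B_j=P_jG\bar R_j.$$
Stop if $\bar P_j=0$ or $\bar R_j=0$. Otherwise let $P_{j+1}$ project onto the column space of $C_j$, and $R_{j+1}$ onto the row space of $B_j$. These projections have rank at most $r$ and are almost surely nonzero. So there are at most $n$ steps, and $G=\sum_j(G_j+C_j+B_j)$.

Conditionally on the blocks up to index $j$, the remainder $\bar P_jG\bar R_j$ is standard Gaussian between the remaining subspaces. Let $s=\sqrt{2\log(12n)}$. By a union bound, with probability at least $3/4$, for all $j$,
$$\|C_j\|\le\sqrt m+\sqrt r+s,\qquad\|B_j\|\le\sqrt n+\sqrt r+s,\qquad\|G_j\|\le2\sqrt r+s.$$
Markov's inequality gives $\|G_0\|_F\le2r$ with probability at least $3/4$.

Within each of the three families, the blocks have mutually orthogonal row spaces and mutually orthogonal column spaces. Hence
$$H_1=\sum_jC_j+\tfrac12\sum_{j\ge1}G_j,\qquad H_2=\sum_jB_j+\tfrac12\sum_{j\ge1}G_j$$
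satisfy $\|H_1\|\le\alpha$ and $\|H_2\|\le\beta$. Since $U^\top H_1=0$ and $H_2V=0$, the matrix $H=H_1+H_2$ satisfies (12). ∎

The next three lemmas are deterministic. For $0<p\le1$, define $z_p(0)=0$ and
$$z_p(s):=\sqrt{4+(s-p/s)_+^2}-2\qquad(s>0).$$
The quantity $2+z_p$ is the outlier location in the spiked Gaussian model [22], normalized so that the bulk edge is $2$. Direct calculation gives $0\le z_p'\le1$ and $z_1(s)=(s-1)_+^2/s$. The derivative of $z_p^2+4z_p=(s-p/s)_+^2$ with respect to $p$ lies in $[-2,0]$, so
$$z_1\le z_p,\qquad z_p^2+4z_p\le z_1^2+4z_1+2(1-p). \tag{13}$$

**Lemma 8.** Suppose $H$ satisfies (12) for some $\alpha,\beta>0$ with $\alpha+\beta=2$, and let $p=\alpha\beta$. Then $\langle H,X^o\rangle=0$ and, for all $X$ and all $\theta\ge0$,
$$\langle X,\theta X^o+H\rangle\le2\|X\|_*+\|z_p(\theta\sigma)\|_2\|X\|_F.$$

*Proof.* Inequality (12) forces $U^\top HV=0$, which gives the first claim.

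For $i\le r+1$, let $M$ be $\theta X^o$ with its first $i-1$ singular components removed, and put $s=\|M\|=\theta\sigma_i$, where $\sigma_{r+1}=0$. Let unit vectors $x,y$ make angles $\vartheta,\vartheta'\in[0,\pi/2]$ with the ranges of $U,V$. Then
$$x^\top(M+H)y\le s\cos\vartheta\cos\vartheta'+\alpha\sin\vartheta+\beta\sin\vartheta'.$$
If $s\ge\sqrt p$, two applications of Cauchy–Schwarz bound the right side by
$$\sqrt{s^2\cos^2\vartheta'+\alpha^2}+\beta\sin\vartheta'\le\sqrt{(s^2+\alpha^2)(1+\beta^2/s^2)}=2+z_p(s).$$
If $s<\sqrt p$, monotonicity in $s$ gives the bound $2=2+z_p(s)$.

By Weyl's inequality, $\sigma_i(\theta X^o+H)\le2+z_p(\theta\sigma_i)$ for $i\le r$, and all later singular values are at most $2$. Von Neumann's trace inequality and Cauchy–Schwarz finish the proof. ∎

Define
$$d_p(\varrho):=6r+4-8\varrho+2r(1-p),$$
together with $\mu(s):=z_1(s)+2-s$ and $\psi(s):=s^2-4s+6-z_1(s)^2$. Explicitly,
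$$\mu=2-s,\quad\psi=\mu^2+2\quad(s\le1);\qquad\quad\mu=1/s,\quad\psi=4\mu-\mu^2\quad(s\ge1).$$
Thus $\psi$ is convex, $\psi\ge2\sqrt2\,\mu$ everywhere, and $\psi\ge3\mu$ for $s\ge1$.

The following inequality is the reason that distant points do not raise the threshold for global recovery.

**Lemma 9.** If $r\ge2$, then $(\|z_p(\sigma)\|_2+2)^2-S^2+4L-4S\le d_p(\rho)$.

*Proof.* For a nonnegative vector $z$,
$$(\|z\|_2+2)^2=4+\sum_i(z_i^2+4z_i)-4(\|z\|_1-\|z\|_2),$$
and $\|z\|_1-\|z\|_2$ is nondecreasing in each coordinate. By (13), it suffices to treat $p=1$.

Put $z=z_1(\sigma)$, $\zeta=\|z\|_2$, $\mu_i=\mu(\sigma_i)$ and $\psi_i=\psi(\sigma_i)$. Since $\zeta^2=S^2-4L+6r-\sum_i\psi_i$, the claim is that $\Lambda\ge0$, where
$$\Lambda:=\sum_i\psi_i+4(S-\zeta)-8\rho=\sum_i(\psi_i-4w_i\mu_i)-4(\zeta-\langle w,z\rangle). \tag{14}$$

*Case 1: $\sigma_1\le1$.* Here $z=0$. With $c=(\sum_i\mu_i^2)^{1/2}$, we get $\Lambda\ge c^2+2r-4c\ge(c-2)^2\ge0$.

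*Case 2: $\sigma_2\le1<\sigma_1$.* Here $\zeta=\sigma_1-2+1/\sigma_1$, and the first form in (14) becomes
$$\Lambda=-\sigma_1^{-2}+\sum_{i\ge2}(\psi_i-8w_i)+(4S+8)(1-w_1).$$
The inequality $1-\sqrt{1-x}\ge x/2+x^2/8$ gives $1-w_1\ge\sum_{i\ge2}(w_i^2/2+w_i^4/8)$. As $Sw_i=\sigma_i$, we obtain $\Lambda\ge-1+\sum_{i\ge2}P(\sigma_i,w_i)$, where
$$P(s,x)=s^2-4s+6-8x+2sx+4x^2+sx^3/2+x^4.$$
For $i\ge2$ we have $\sigma_i\le1$ and $w_i\le1/\sqrt2$. On this range $\partial_sP=2s-4+2x+x^3/2<0$, so
$$P(s,x)-1\ge2(1-x)(1-2x)+x^3/2+x^4.$$
The right side is nonnegative for $x\le1/2$. For $x\ge1/2$ we have $x^3/2+x^4\ge x^3\ge\frac43x-\frac{16}{27}$, so it is at least $4x^2-\frac{14}3x+\frac{38}{27}$. This quadratic has negative discriminant. Hence $P\ge1$ and $\Lambda\ge r-2\ge0$.

*Case 3: $\sigma_2>1$.* Put $a_i=(1-1/\sigma_i)_+$ and $k_i=\sigma_i/\sigma_1$, so that $z_i=\sigma_ia_i^2$. For any $c>0$,
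$$\zeta-\langle w,z\rangle\le\|z-cw\|_2^2/(2c).$$
Taking $c=Sa_1^2$ and using $a_1+a_i\le2a_1$ gives
$$\zeta-\langle w,z\rangle\le2\sum_iw_i\sigma_i(a_1-a_i)^2\le2\sum_iw_i\mu_i(1-k_i)^2.$$
In the last step, the terms with $\sigma_i\ge1$ are equal, and the others satisfy $\sigma_i\le\mu_i$ and $a_1\le1-k_i$. Therefore $\Lambda\ge\sum_i\Lambda_i$, where
$$\Lambda_i:=\psi_i-4\mu_iw_i\bigl(1+2(1-k_i)^2\bigr).$$

For $i\ge2$ we have $w_i\le k_i/\sqrt{1+k_i^2}$. Also, for $k\in[0,1]$,
$$k+2k(1-k)^2\le(1+k)/2\le\sqrt{(1+k^2)/2}.$$
So $\Lambda_i\ge\psi_i-2\sqrt2\mu_i\ge0$ for $i\ge2$, and $\Lambda_2\ge(3-2\sqrt2)\mu_2$.

Finally, write $k=k_2$. Then $\mu_1=k\mu_2\le k$ and $4(1-w_1)\ge2(1-w_1^2)\ge2k^2/(1+k^2)\ge k^2$. Hence
$$\Lambda_1=\mu_1(4-4w_1-\mu_1)\ge-k^2(1-k)\mu_2\ge-\tfrac4{27}\mu_2.$$
Since $3-2\sqrt2>4/27$, we conclude that $\Lambda\ge0$. ∎

The corresponding estimate for stationary points is as follows.

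**Lemma 10.** Let $T\ge0$ and $\theta=(1-2/T)_+$, with $\theta=0$ if $T=0$. Then
$$2T\|z_p(\theta\sigma)\|_2-T^2+4T-S^2+4L\le d_p(\bar\rho).$$

*Proof.* We must show that
$$F:=2T\|z_p(\theta\sigma)\|_2-(T-2)^2\le S^2-4L+6r-8\bar\rho+2r(1-p). \tag{15}$$
The right side is at least $\sum_i(\sigma_i-2)^2+2r-8\bar\rho\ge0$. This settles the case $T\le2$.

Now let $T=u+2$ with $u>0$, and write $F=2\varphi(u)-u^2$ with $\varphi(u)=\|Tz_p(\theta\sigma)\|_2$. We have
$$\frac{d}{du}\bigl[Tz_p(\theta\sigma_i)\bigr]=z_p(\theta\sigma_i)+(1-\theta)\sigma_iz_p'(\theta\sigma_i)\in[0,\sigma_i].$$
So $\varphi$ is $S$-Lipschitz and $F$ is nonincreasing for $u\ge S$. We may thus assume $u\le S$. Then
$$F\le(\varphi(u)/u)^2=\sum_iv^2z_p(\sigma_i/v)^2,\qquad v=1+2/u\ge1+2/S.$$
Put $x=L/r$ and $\nu=\bar\rho/r\le1/6$. The quantity $vz_p(s/v)=\sqrt{4v^2+(s-pv^2/s)_+^2}-2v$ is nonincreasing in $v$. Since $\nu/x\le1/S$, the bound on $F$ remains valid with $v:=1+2\nu/x$, which we use from now on.

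By (13), $(z_p-z_1)(z_p+z_1+4)\le2(1-p)$. Together with $z_1(s)\le z_p(s)\le s$, this gives
$$z_p(s)^2-s^2\le z_1(s)^2-s^2+2(1-p)\frac s{s+2}.$$
The right side is concave, because $z_1(s)^2-s^2=6-4s-\psi(s)$. Jensen's inequality yields
$$F\le S^2+r\Bigl[\frac{(x-v)_+^4}{x^2}-x^2\Bigr]+2r(1-p)\frac{v^2x}{x+2v}.$$
The last fraction is at most $1$, since $x(v^2-1)=2\nu(v+1)\le2v$. So (15) follows once we prove
$$x^{-2}(x-1-2\nu/x)_+^4\le(x-2)^2+2-8\nu\qquad(x>0,\ 0\le\nu\le1/6).$$

The left side is convex in $\nu$ and the right side is affine, so we check the endpoints. At $\nu=0$ the inequality says $\psi(x)\ge0$. At $\nu=1/6$ we may assume that the left side is nonzero. Then $x>1$, and the left side equals $(x-2+c)^2$ with
$$c=\frac1{3x}+\frac2{3x^2}+\frac1{9x^3}\le\frac{10}{9x}.$$
Since $(x-2)c=\frac13-\frac{11}{9x^2}-\frac2{9x^3}$, we have $2(x-2)c+c^2\le2/3$, as required. ∎

**Lemma 11.** Let $\tau=\sqrt m+\sqrt n+2\Delta_0$. With probability at least $1/2$, inequality (9) holds for $\phi=h$ and $\omega=\sqrt{N(\bar\rho)}+\Delta$. If $r\ge2$, the same is true for $\phi=g$ and $\omega=\sqrt{N(\rho)}+\Delta$.

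*Proof.* Work on the event of Lemma 7. Let $(\phi,\varrho)$ be $(g,\rho)$ or $(h,\bar\rho)$, and put $Z=X-X^o$. We claim that
$$\langle H,Z\rangle-(\alpha+\beta)\phi(X)\le\sqrt d\,\|Z\|_F,\qquad d:=r(\alpha^2+\beta^2)+(\alpha+\beta)^2(r+1-2\varrho). \tag{16}$$
This is trivial for $Z=0$. It is homogeneous in $(H,\alpha,\beta)$, and separately in $(X,X^o)$. We may therefore assume that $\alpha+\beta=2$, so that $d=d_p(\varrho)$ with $p=\alpha\beta$, and that $\|Z\|_F^2=d$. With $T=\|X\|_F$, inequality (16) becomes $E\le d$, where
$$E:=2\langle H,Z\rangle-\|Z\|_F^2-4\phi(X)=2\langle X,X^o+H\rangle-T^2-S^2-4\phi(X).$$

For $\phi=g$, Lemma 8 gives
$$E\le2T(\|z_p(\sigma)\|_2+2)-T^2-S^2+4L-4S.$$
Maximizing over $T$ and applying Lemma 9 shows that $E\le d$.

For $\phi=h$, let $\theta$ be as in Lemma 10. Considering the two signs of $\langle X,X^o\rangle$ shows that
$$2\langle X,X^o\rangle-4\langle\hat X,X^o\rangle_+\le2\theta\langle X,X^o\rangle.$$
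Lemmas 8 and 10 then give $E\le2T\|z_p(\theta\sigma)\|_2-T^2+4T-S^2+4L\le d$. This proves (16).

In the original scaling, $\sqrt d$ is a norm of $(\alpha,\beta)$, so $\sqrt d\le\sqrt{N(\varrho)}+\sqrt{10r}\,\Delta_0$. It remains to add $\langle G_0,Z\rangle\le2r\|Z\|_F$ and to note that $\sqrt{10r}\,\Delta_0+2r\le\Delta$. ∎

### D. Exact Recovery Theory

We can now state the main recovery result.

**Theorem 12.** Let $t>0$, and consider one of the following settings, with $\tau$ taken from Lemma 6 in (a) and from Lemma 11 in (b) and (c):

- (a) $r\ge r_0$ and $\kappa:=\sqrt l-\sqrt{l^\star}-4-t>0$;
- (b) $r\ge1$ and $\kappa:=\sqrt l-\sqrt{N(\bar\rho)}-\Delta-2-t>0$;
- (c) $r\ge2$ and $\kappa:=\sqrt l-\sqrt{N(\rho)}-\Delta-2-t>0$.

With probability at least $1-2e^{-t^2/4}$, inequality (10) holds, with $\phi=h$ in (a) and (b) and with $\phi=g$ in (c). On this event:

1. $X^o$ is the unique global minimizer of (2). For every noise vector with $\|e\|_2\le\epsilon$, every global minimizer $X$ of (3) satisfies $\|X-X^o\|_F\le2\epsilon/\kappa$.
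2. In settings (a) and (b), $X^o$ is the only stationary point of (2), and the same error bound holds at every stationary point of (3).

*Proof.* Inequality (10) follows from Lemmas 4, 6 and 11. Since $h\le g$, it holds with $\phi=g$ in all three settings. Every feasible point of (2) thus satisfies
$$f(X)\ge f(X^o)+(\kappa/\tau)\|X-X^o\|_F,$$
which proves the first claim.

Every feasible point of (3) satisfies $\|\mathcal A(X-X^o)\|_2\le2\epsilon$. Global minimizers have $g\le0$, and stationary points have $h\le0$ by Lemma 3. Substituting in (10) gives the error bounds. Taking $\epsilon=0$ gives uniqueness of the stationary point. ∎

Theorems 5 and 12(a) locate the transition at $\sqrt l=\sqrt{l^\star}+O(1)$, uniformly in the dimensions, the rank $r\ge r_0$ and the singular values. For fixed rank we obtain a closed formula.

**Corollary 13.** Fix $r\ge2$ and $\varepsilon>0$. Let $n\to\infty$, with $m\ge n$ and the singular values of $X^o$ varying arbitrarily. Then $l^\star=N(\rho)+o(m)$, and the following statements about (2) hold with probability tending to one.

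1. If $l\le N(\rho)-\varepsilon m$, then $X^o$ is not a stationary point.
2. If $l\ge N(\rho)+\varepsilon m$, then $X^o$ is the unique global minimizer.
3. If $l\ge N(\bar\rho)+\varepsilon m$, then $X^o$ is the only stationary point.

The three thresholds coincide if $\rho\le r/6$, which always holds for $r\ge36$. For $r\ge4$, all three lie below the nuclear norm threshold $N(1/2)$ by at least $m/3$.

*Proof.* Evaluating (6) at $\tau=\sqrt m+\sqrt n+2\sqrt{\log n}$ gives $l^\star\le N(\rho)+o(m)$.

For each fixed $j$, we have $\sigma_j(G_\perp)/(\sqrt m+\sqrt n)\to1$ in probability. The lower bound here follows from the Marchenko–Pastur law along subsequences on which $n/m$ has a positive limit, and from the smallest singular value bound when $n/m\to0$. Hence, for any fixed $c>0$, the last term of (6) divided by $m$ tends to infinity, uniformly over $\tau\le(1-c)(\sqrt m+\sqrt n)$. The minimizer of $J$ is therefore at least $(1-o(1))(\sqrt m+\sqrt n)$, and $l^\star\ge N(\rho)-o(m)$.

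Statements 1–3 now follow from Theorems 5 and 12 with $t=m^{1/4}$. The final assertions follow from $\rho\le\sqrt r$, and from $\bar\rho\ge2/3$ when $r\ge4$. ∎

**Remark 14.** For $r=1$, the global minimizers of (2) are the feasible rank-one matrices. Rank-one matrices form a manifold of dimension $m+n-1$. By a dimension count (compare [23]), $X^o$ is almost surely the only feasible one if $l\ge m+n$, and is not isolated among them if $l<m+n-1$. So $N(1)=m+n$ is again the threshold for global recovery.

A saving also occurs when the rank grows. The nuclear norm threshold is located at the minimum of $J(\tau)+(2\rho-1)\tau^2$ [10], [11]. Its minimizer satisfies
$$r\tau=\mathbb E\sum_j(\sigma_j(G_\perp)-\tau)_+\ge\mathbb E\|G_\perp\|_*-(n-r)\tau.$$
For $r\le n/2$, this and $\|G_\perp\|_*\ge\|G_\perp\|_F^2/\|G_\perp\|$ give $\tau\ge c\sqrt m$ for an absolute constant $c>0$. So that minimum exceeds $l^\star$ by at least $c^2\rho m$, while both transitions have width $O(\sqrt{rm})$.

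The next result shows that DCA realizes the saving.

**Theorem 15.** On the event of Theorem 12, in setting (a) or (b), start (5) at any $X_0$ with $\langle X_0,X^o\rangle\ge0$, for example at $X_0=0$. Then every subproblem has a solution, and the iterates equal $X^o$ after at most $2+\pi\tau/\kappa$ steps.

*Proof.* Put $\gamma=\kappa/\tau$. For feasible $Y$, inequality (10) gives
$$g(Y)\ge h(Y)\ge\gamma\|Y-X^o\|_F. \tag{17}$$
Each subproblem objective majorizes $f$, so it is coercive on the feasible set. Also $0$ is infeasible, because $h(0)<0$.

Define angles by $\cos\vartheta_k=\langle\hat X_k,W\rangle$. Comparing $X_{k+1}$ with $X^o$ in (5) gives $f(X_{k+1})\le L-S\cos\vartheta_k$. By (17),
$$S(\cos\vartheta_{k+1})_+\ge S\cos\vartheta_k+\gamma\|X_{k+1}-X^o\|_F.$$
Induction shows that $\pi/2\ge\vartheta_0\ge\vartheta_1\ge\cdots$. Since $\|X_{k+1}-X^o\|_F\ge S\sin\vartheta_{k+1}$,
$$\gamma\sin\vartheta_{k+1}\le\cos\vartheta_{k+1}-\cos\vartheta_k\le(\vartheta_k-\vartheta_{k+1})\sin\vartheta_k.$$

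Suppose $\vartheta_k\ge\gamma$. Either $\vartheta_{k+1}\le\vartheta_k/2$, or $\sin\vartheta_{k+1}\ge\frac12\sin\vartheta_k$. In both cases the angle decreases by at least $\gamma/2$. Hence $\|\hat X_k-W\|_F\le\vartheta_k<\gamma$ for some $k$ with $1\le k\le1+\pi/\gamma$.

By (17), every feasible $Y$ satisfies
$$\|Y\|_*-\langle W,Y\rangle\ge f(Y)\ge\|X^o\|_*-\langle W,X^o\rangle+\gamma\|Y-X^o\|_F.$$
Replacing $W$ by $\hat X_k$ therefore leaves $X^o$ as the unique minimizer. So $X_{k+1}$ and all later iterates equal $X^o$. ∎

In particular, for fixed $r\ge36$ and $l\ge N(\rho)+\varepsilon m$, the number of convex subproblems is bounded independently of the dimensions and of the condition number, with probability tending to one.

## III. Main Results on Unconstrained Minimization

Inequality (10) holds for all matrices, feasible or not. It therefore controls problem (4) with the same number of measurements.

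**Theorem 16.** On the event of Theorem 12, the following holds for all $\lambda>0$ and all noise vectors with $\|e\|_2\le\epsilon$. Problem (4) has a global minimizer, and every global minimizer $X$ satisfies
$$\|X-X^o\|_F\le\frac{(\lambda+\tau\epsilon)^2}{2\lambda\tau\kappa}.$$
In settings (a) and (b), every stationary point $X$ of (4) satisfies
$$\|X-X^o\|_F\le\frac{(\lambda+\tau\epsilon)^2}{4\lambda\tau\kappa}.$$

*Proof.* Put $Z=X-X^o$ and $a=\|\mathcal A(Z)\|_2$. On a sublevel set of the objective, both $a$ and $g(X)$ are bounded, so $Z$ is bounded by (10). Hence a global minimizer exists.

Comparing a global minimizer with $X^o$ gives $g(X)\le(2\epsilon a-a^2)/(2\lambda)$. By (10),
$$\kappa\|Z\|_F\le\Bigl(1+\frac{\tau\epsilon}\lambda\Bigr)a-\frac{\tau a^2}{2\lambda}\le\frac{(\lambda+\tau\epsilon)^2}{2\lambda\tau}.$$

At a stationary point, $\lambda^{-1}\mathcal A^*(e-\mathcal A(Z))\in\partial f(X)$. Lemma 3 gives $h(X)\le(\epsilon a-a^2)/\lambda$, and so
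$$\kappa\|Z\|_F\le\Bigl(1+\frac{\tau\epsilon}\lambda\Bigr)a-\frac{\tau a^2}{\lambda}\le\frac{(\lambda+\tau\epsilon)^2}{4\lambda\tau}.\qquad∎$$

In settings (a) and (b), the choice $\lambda=\tau\epsilon$ places every stationary point within $\epsilon/\kappa$ of $X^o$. Without noise, all stationary points lie within $\lambda/(4\tau\kappa)$ of $X^o$ and converge to it as $\lambda\to0$. The RIP-based estimate $C_1\|X^o\|_*+C_2\lambda$ of [2] does not tend to zero in this limit.

## IV. Conclusion

We determined how many Gaussian measurements $L_{*-F}$ minimization needs. For fixed rank, it saves $(2\rho-1)(\sqrt m+\sqrt n)^2+o(m)$ measurements over the nuclear norm. For fixed $r\ge36$, and nonasymptotically for all $r\ge r_0$, the whole saving is available to local methods: above the threshold there is no spurious stationary point, and DCA terminates at $X^o$.

One range remains open. For $2\le r\le35$ with $\rho>r/6$, the threshold for global recovery is exact, but we have only placed the threshold for uniqueness of the stationary point between $N(\rho)$ and $N(r/6)$. It would be interesting to know whether spurious local minimizers occur in this interval.
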